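\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\begin{document}

\title{Sharp Worst-Case Convergence Exponents for Smooth Derivative-Free Disturbance Observers with an Unknown Exosystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer that learns the dynamics of a disturbance slows down when the excitation is weak, and experience replay has been proposed to speed it up. This paper determines how much speed can be guaranteed. The disturbance is the state of an unknown linear exosystem of order at least two with imaginary eigenvalues. Its amplitude and dynamic matrix have known upper bounds, but its excitation has no lower bound. The observers are finite-dimensional, start from a prescribed state, and use the exact state of a known plant but not its derivative. There are two main results. 1) Among uniformly $C^r$ observers, $r>1$, whose linearization along the zero-disturbance run grows at most like $e^{\mu t}$, the best worst-case exponential rate is exactly $\mu r/(r-1)$. For $C^\infty$ observers it is $\mu$. 2) Among time-invariant $C^\infty$ observers whose zero-disturbance run tends exponentially to an equilibrium with a smooth Lyapunov function bounded below by a power of the norm, the best worst-case decay is polynomial, with exponent exactly $1/2$. Both lower bounds allow any replay term of quadratic size in the disturbance amplitude. The rates in 1) are attained, with bounded states and no rank condition, by an observer that amplifies its history stack. For fully actuated plants, the same exponents govern the decay of the switching gain in finite-time disturbance rejection.
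\end{abstract}

\section{Introduction}
Persistent disturbances in vibration control and rotating machinery are often described by a linear exosystem with an unknown dynamic matrix. Li, Vahidi-Moghaddam, Modares and Sun \cite{li} showed how to learn this matrix without state derivatives. They added experience replay, in the integral form of concurrent learning \cite{chow,parikh}, and obtained an exponential rate proportional to $\min\{a,\kappa\omega\}$. Here $a$ and $\kappa$ are gains, and $\omega$ is a lower bound on the least eigenvalue of the history stack. The same rate sets the decay of the switching gain in their finite-time controller. However, $\omega$ is small whenever one harmonic of the disturbance is weak. This raises the question of which rate a better design could guarantee for all bounded disturbances at once.

Recent designs do not settle this question. The observer of \cite{he} converges asymptotically without persistent excitation and exponentially with it. The regulator of \cite{wang} assumes that every harmonic is present. That of \cite{weiss} needs no lower bound on the amplitudes, and its convergence is proved for each fixed disturbance. Under interval excitation, the regressor can be normalized \cite{glu} or strengthened by energy pumping \cite{bob}. Other routes are nonadaptive internal models \cite{mpi,imp}, hybrid dead-beat observers \cite{kar} and discontinuous differentiators \cite{levant}. These works do not identify the best worst-case rate of a smooth observer.

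Several limitations of adaptation are also known. Averaging shows that a gradient law adapts to a weak signal at a rate proportional to its squared amplitude \cite{sastry}, and standard adaptive systems need not be exponentially stable in the large \cite{jenkins}. These facts concern particular laws. The general limits in \cite{rag} and \cite{bin} arise from noise and from unstructured model error, respectively. To our knowledge, no matching bounds were known for general smooth observers with an exact model and exact data.

This paper gives such bounds for finite-dimensional observers started from a prescribed state. We first show that a $C^r$ observer can guarantee the rate $\lambda$ only if its own zero-disturbance run is exponentially unstable, with growth rate at least $(1-1/r)\lambda$ (Theorem~\ref{th1}). Next, we treat smooth time-invariant designs that have a Lyapunov function at rest, such as those of \cite{li} and \cite{he}. For this class the optimal decay is $t^{-1/2}$, up to an arbitrarily small change of exponent, and replay of the kind used in \cite{li} does not improve it (Theorem~\ref{th2}). We then construct an observer that attains the exponent of Theorem~\ref{th1} for every $r$ (Theorem~\ref{th3}), and a variant that tolerates bounded noise (Theorem~\ref{th4}). Finally, the results are transferred to finite-time control of fully actuated plants (Theorem~\ref{th5}).

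Notations: $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|w\|_\infty=\sup_{t\ge0}\|w(t)\|$. The pseudoinverse of $D$ is $D^+$. We write $r'=r/(r-1)$, with $r'=1$ for $r=\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the observer and the problem data, but not on time or on the disturbance.

\section{A general model of derivative-free disturbance observers}
This section defines the disturbances, the observers and the error to be bounded. As in \cite{li}, the plant and the exosystem are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u+Dw,\qquad \dot w=Sw,\quad w\in\R^d .
\end{equation}

\begin{assump}\label{a1}
The state $x$ is measured, $f$ and $g$ are known and locally Lipschitz, $D$ is known and has full column rank, and $d\ge2$.
\end{assump}

\begin{assump}\label{a2}
The disturbance is an arbitrary member of the set $\W$ of trajectories with $\|w\|_\infty\le1$ generated by real matrices $S$ with imaginary eigenvalues and $\|S\|\le\Omega$. The bound $\Omega>0$ is known.
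\end{assump}

The measurements determine the integral of the disturbance,
\[
y(t)=\int_0^t w\,ds=D^+\Big(x(t)-x(0)-\int_0^t(f+gu)\,ds\Big).
\]
By an \emph{observer} we mean a system of any finite order $N$,
\begin{equation}\label{obs}
\dot z=F(t,z)+Bw+\varrho(t),\qquad \hat w=H(t,z),
\end{equation}
where $B$ is constant, $z(0)$ does not depend on $w$, and $F,H$ are piecewise continuous in $t$. It needs no state derivative, since it can be integrated in the variable $z-By$. Conversely, a differential equation driven by $y$ takes the form (\ref{obs}) once $y$ is included in $z$.

The solution $z_*$ for $w=0$ and $\varrho=0$ is called the \emph{rest run} and is assumed to exist for all $t\ge0$. The set $\|z-z_*(t)\|\le1$ is called the \emph{tube}. The signal $\varrho$ models experience replay.

\begin{assump}\label{a3}
The signal $\varrho$ is measurable and may depend on $w$ in any way. For some constant $K$, it satisfies $\|\varrho(t)\|\le K\|w\|_\infty^2$ until $z$ first leaves the tube.
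\end{assump}

\begin{remark}
Each replay summand in \cite[Eq.~(35)]{li} is a product of two factors of size $O(\|w\|_\infty)$ while the parameter estimate is bounded. Hence Assumption~\ref{a3} holds for any fixed gain, window and stack length, whatever rule selects the data.
\end{remark}

\begin{defn}
Let $r=k+\alpha$, with an integer $k\ge1$ and $0<\alpha\le1$. The observer is \emph{of class $C^r$} if, on the tube and uniformly in $t$, the $z$-derivatives of $F$ and $H$ of orders $1,\dots,k$ are bounded and those of order $k$ are $\alpha$-H\"older. It is of class $C^\infty$ if this holds for every $r$. It has \emph{growth rate} $\mu>0$ if the transition matrix of $J(t)=\partial_zF(t,z_*(t))$ satisfies, for some $M$,
\begin{equation}\label{growth}
\|\Phi(t,s)\|\le Me^{\mu(t-s)},\qquad t\ge s\ge0 .
\end{equation}
\end{defn}

Lower bounds will be proved for the integrated error
\begin{equation}\label{err}
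E(t)=\sup_{w\in\W}\ \max_{t\le s\le t+1}\Big\|\int_t^s(w-\hat w)\Big\|,
\end{equation}
with $E(t)=\infty$ if some solution does not exist up to time $t+1$. They imply the same bounds for the worst value of $\|w-\hat w\|$ on $[t,t+1]$. Upper bounds will be proved pointwise.

Our constructions use the filter of \cite{li},
\begin{equation}\label{filter}
\dot\varepsilon=-a\varepsilon+w,\qquad\varepsilon(0)=0,\qquad a\ge1 .
\end{equation}
By \cite[Lemma~2]{li}, or by differentiation,
\begin{equation}\label{reg}
w=(S+aI)\varepsilon+e^{-at}w(0).
\end{equation}
They also use a history stack built from modulating functions \cite{shin}. Fix a smooth $\varphi_1\ge0$ with integral one and compact support in $(0,\min\{1,1/\Omega\})$. Define the row vector $\varphi$ and the stack $\M\psi$ of a signal $\psi$ by
\[
\varphi=[\varphi_1,-\dot\varphi_1,\ddot\varphi_1,\dots,-\varphi_1^{(2d-1)}],\quad
\M\psi=\int_0^1\psi\varphi\,ds .
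\]
Let $\mathcal P_m$ be the compact set of real monic polynomials of degree $m$ with all roots in $i[-\Omega,\Omega]$. It contains the characteristic polynomial of $S$ when $m=d$, and a product of two members of $\mathcal P_d$ lies in $\mathcal P_{2d}$.

\begin{lem}\label{l1}
There is $C_0\ge1$ such that, with $L(s)=C_0(1+s)^{2d-1}$, every scalar or vector solution of $p(d/ds)\psi=0$, $p\in\mathcal P_{2d}$, satisfies
\[
\max\{\|\psi(s)\|,\|\dot\psi(s)\|\}\le L(s)\|\M\psi\|,\qquad s\ge0 .
\]
\end{lem}

\begin{IEEEproof}
By taking inner products with unit vectors, we may assume that $\psi$ is scalar. The vector $\xi=[\psi,\dots,\psi^{(2d-1)}]^T$ obeys $\dot\xi=\Lambda_p\xi$, where $\Lambda_p$ is the companion matrix of $p$. Integration by parts gives
\[
(\M\psi)^T=\Big(\int_0^1\varphi_1(s)e^{\Lambda_ps}ds\Big)\xi(0).
\]
The eigenvalues of this matrix are $\int\varphi_1e^{i\omega s}ds$ with $|\omega|\le\Omega$, and their real parts are at least $\cos1$. It is therefore invertible, and compactness of $\mathcal P_{2d}$ gives $\|\xi(0)\|\le C\|\M\psi\|$. The Schur form of $\Lambda_p$ has an imaginary diagonal and a bounded nilpotent part, so $\|e^{\Lambda_ps}\|\le C(1+s)^{2d-1}$.
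\end{IEEEproof}

\section{A lower bound in terms of the observer's own instability}
The lower bounds use the rotating disturbances that appear in the examples of \cite{li}:
\begin{equation}\label{test}
w_j(s)=A\,[\cos\omega_js,\ \sin\omega_js,\ 0,\dots,0]^T .
\end{equation}
They belong to $\W$ for $0<A\le1$ and $0<\omega_j\le\Omega$. Let $z_j$ be the corresponding solutions of (\ref{obs}). The next lemma shows that a $C^r$ observer cannot follow all of them until its state has moved by order $A^{1/r}$, which is much larger than $A$.

\begin{lem}\label{l2}
Under Assumptions~\ref{a1}--\ref{a3}, let the observer be of class $C^r$, $r=k+\alpha<\infty$. Fix any $\binom{N+k}{k}+1$ distinct frequencies $\omega_j\in(0,\Omega]$. There is $c_*\in(0,1)$ such that, for all $t\ge0$ and $0<A\le c_*$, the condition
\begin{equation}\label{near}
\|z_j(s)-z_*(s)\|^r\le c_*A\quad\text{for all $j$ and all } s\le t
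\end{equation}
implies $E(t)\ge c_*A$.
\end{lem}

\begin{IEEEproof}
The constants below do not depend on $c_*$. Put
\[
\delta=(c_*A)^{1/r},\quad\beta=\min\{1,r-1\},\quad\eta=\delta^r+A(\delta+A)^\beta .
\]
On $[t,t+1]$, let $\bar z_j$ solve $\dot z=F(s,z)$ from $z_j(t)$, and let $\Delta_j=z_j-\bar z_j$. For small $c_*$, Gronwall's inequality keeps $z_j$ and $\bar z_j$ in the tube, with
\begin{equation}\label{small}
\|\bar z_j-z_*\|\le C\delta,\qquad\|\Delta_j\|\le CA .
\end{equation}

We first cancel the contribution of the states at time $t$. Over a unit time interval, the unforced flow is $C^r$ in the initial state on a ball of fixed radius about $z_*(t)$, with bounds independent of $t$. This is the usual consequence of Gronwall's inequality applied to the first $k$ variational equations and their differences. Taylor's formula gives
\[
H(s,\bar z_j(s))=T_s\big(z_j(t)-z_*(t)\big)+O(\delta^r),
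\]
where $T_s$ is a polynomial map of degree at most $k$ that does not depend on $j$. There are only $\binom{N+k}{k}$ monomials of degree at most $k$. Hence there are real weights $b_j$, with $\sum|b_j|=1$, for which the weighted sum of each monomial over the points $z_j(t)-z_*(t)$ is zero. Thus
\begin{equation}\label{cancel}
\Big\|\sum_jb_jH(s,\bar z_j(s))\Big\|\le C\delta^r,\qquad s\in[t,t+1].
\end{equation}

We next bound the response to the new data. Since $\partial_zF$ is $\beta$-H\"older, (\ref{small}) gives
\[
F(s,z_j)-F(s,\bar z_j)=J(s)\Delta_j+O(\eta).
\]
The same holds for $H$, with $\partial_zH(s,z_*(s))$ in place of $J(s)$. Also, $\|\varrho\|\le KA^2\le K\eta$. Let $\Delta=\sum b_j\Delta_j$ and $\bar y(s)=\sum b_j\int_t^sw_j$. The state equation in (\ref{obs}) yields
\[
\|\Delta(s)\|\le C\int_t^s\|\Delta\|+C\|\bar y(s)\|+C\eta .
\]
The output equation, (\ref{err}) and (\ref{cancel}) yield
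\[
\|\bar y(s)\|\le E(t)+C\int_t^s\|\Delta\|+C\eta .
\]
Substituting the second inequality into the first and applying Gronwall's inequality, we obtain
\begin{equation}\label{yup}
\max_{[t,t+1]}\|\bar y\|\le C_1(E(t)+\eta).
\end{equation}

Finally, identify the first two coordinates with $\mathbb C$. Then
\[
\bar y(t+s)=A\sum_jb_je^{i\omega_jt}\,\frac{e^{i\omega_js}-1}{i\omega_j},\qquad0\le s\le1 .
\]
The functions $e^{i\omega_js}-1$ are linearly independent over $\mathbb C$, and $\sum|b_je^{i\omega_jt}|=1$. So $\max\|\bar y\|\ge c_1A$, with $c_1>0$ independent of $t$. Moreover, $\eta/A\le c_*+(c_*^{2/r}+c_*)^\beta$. We can therefore choose $c_*\le c_1/(2C_1)$ so small that $C_1\eta\le c_1A/2$. Then (\ref{yup}) gives $E(t)\ge c_*A$.
\end{IEEEproof}

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a3}, every observer of class $C^r$, $1<r<\infty$, with growth rate $\mu$ satisfies
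\begin{equation}\label{low1}
E(t)\ge c\,\exp\Big(-\frac{r}{r-1}\,\mu t\Big),\qquad t\ge0 .
\end{equation}
If it is of class $C^\infty$, then for each $\lambda>\mu$ there is $c>0$ with $E(t)\ge ce^{-\lambda t}$ for all $t\ge0$.
\end{theorem}

\begin{IEEEproof}
Take the frequencies and $\beta$ as in Lemma~\ref{l2}. In the tube, $\zeta=z_j-z_*$ satisfies $\zeta(0)=0$ and
\[
\|\dot\zeta-J\zeta\|\le b\,(A+\|\zeta\|^{1+\beta})
\]
for a constant $b>0$. Put $C_2=2Mb/\mu$ and $\delta(s)=C_2Ae^{\mu s}$. As long as $\|\zeta\|\le\delta\le1$, variation of constants and (\ref{growth}) give
\begin{align*}
\|\zeta(s)\|&\le Mb\int_0^se^{\mu(s-s')}\big(A+\delta(s')^{1+\beta}\big)ds'\\
&\le\delta(s)\Big(\frac12+\frac{Mb}{\beta\mu}\,\delta(s)^\beta\Big).
\end{align*}
Given $t$, choose $A=c_0e^{-r'\mu t}$. Then $\delta\le C_2c_0$ on $[0,t]$. For small $c_0$, independent of $t$, the last bracket is at most $3/4$. By continuity, $\|\zeta\|\le\delta$ on all of $[0,t]$. Since $\delta(t)^r=C_2^rc_0^{r-1}A$, a further reduction of $c_0$ gives (\ref{near}), and Lemma~\ref{l2} proves (\ref{low1}). For the last claim, choose a finite $r$ with $r'\mu\le\lambda$.
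\end{IEEEproof}

\begin{remark}
Every $C^r$ observer has some growth rate, because $J$ is bounded. None is therefore exact on $\W$ after a common finite time. If a time-invariant $C^r$ observer starts at an equilibrium and guarantees an error $Ce^{-\lambda t}$ with $\lambda>0$, then its Jacobian there has an eigenvalue with real part at least $(1-1/r)\lambda$.
\end{remark}

\begin{remark}\label{rank}
Lemma~\ref{l2} and the lower bounds derived from it remain true if $\W$ is restricted to trajectories that span $\R^d$. To see this, fill the last $d-2$ coordinates of (\ref{test}) with a spanning trajectory of norm $A^2$. Its effect on the state is absorbed in $\varrho$, and its effect on the error is absorbed in $\eta$. The bounds do not contradict \cite[Theorem~2]{li}, because the excitation level $\omega$ tends to zero with $A$.
\end{remark}

\section{Lyapunov stable observers with experience replay}
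Adaptive observers are usually designed to be stable at rest. For these, a much stronger lower bound holds.

\begin{assump}\label{a4}
$F$ and $H$ are time-invariant and $C^\infty$ on $\R^N$, $F(0)=0$, and $\|z_*(t)\|\le Ce^{-\lambda_0t}$ for some $\lambda_0>0$. Near the origin there is a $C^\infty$ function $V$ such that, for some $\nu\ge2$,
\[
V(0)=0,\qquad V(z)\ge c\|z\|^\nu,\qquad\nabla V\cdot F\le0 .
\]
\end{assump}

\begin{remark}\label{usual}
Many designs consist of filters $\chi$, started at zero, and parameter estimates $\hat\theta$, with
\[
\dot\chi=\Lambda(\hat\theta)\chi+B_0w,\qquad\dot{\hat\theta}=\Theta(\hat\theta,\chi)+\varrho .
\]
Here all maps are smooth, $\Lambda_0=\Lambda(\hat\theta(0))$ is Hurwitz, and $\Theta$ is a quadratic form in $\chi$. Let $z=(\chi,\hat\theta-\hat\theta(0))$ and $\Lambda_0^TP_0+P_0\Lambda_0=-I$. Then $V=\chi^TP_0\chi+\|\hat\theta-\hat\theta(0)\|^2$ satisfies $\nabla V\cdot F\le-(1-C\|z\|)\|\chi\|^2$, so Assumption~\ref{a4} holds. Both observers of \cite{li} and the observer of \cite{he} have this structure.
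\end{remark}

The matching upper bound comes from ordinary least squares. Append to (\ref{filter}) the equations
\begin{equation}\label{ls}
\begin{aligned}
\dot\phi&=-a\phi+\varepsilon,\qquad\dot\Pi=-\Pi\phi\phi^T\Pi,\\
\dot{\hat S}&=\big(\varepsilon-(\hat S+aI)\phi\big)\phi^T\Pi,\qquad\hat w=(\hat S+aI)\varepsilon,
\end{aligned}
\end{equation}
with $\phi(0)=0$, $\Pi(0)=I$ and $\hat S(0)=0$.

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item For every observer satisfying Assumption~\ref{a4} and every $\lambda>1/2$, there is $c>0$ such that $E(t)\ge c(1+t)^{-\lambda}$ for all $t\ge0$.
\item The observer (\ref{filter}), (\ref{ls}) satisfies Assumption~\ref{a4}, and $\|w(t)-\hat w(t)\|\le C(1+t)^{-1/2}$ for all $w\in\W$ and $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $\ell\ge\lambda_0$ be a Lipschitz constant of $F$ on the tube. Choose $0<\theta\le\lambda_0/(2\ell)$ with $1/(2-\theta)\le\lambda$. Put $q=\theta/(2\nu)$, and fix an integer $r\ge2/q$.

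As in normal form theory, we correct $V$ so as to remove the first-order effect of the disturbance. On the complex polynomials $U$ of degree less than $r$, let $\mathcal LU$ be the Taylor polynomial of $\nabla U\cdot F$ of degree $r-1$. The linear map $\mathcal L$ has finitely many eigenvalues. Choose the frequencies of Lemma~\ref{l2} so that every $\mathcal L+i\omega_j$ is invertible. Write $w_j=A\,\mathrm{Re}(e^{i\omega_js}v_0)$, where $v_0=[1,-i,0,\dots,0]^T$. There are then polynomials $U_j$ with
\[
\nabla U_j\cdot F+i\omega_jU_j+\nabla V\cdot Bv_0=O(\|z\|^r).
\]
Let $V_j=V(z)+A\,\mathrm{Re}(e^{i\omega_js}U_j(z))$. While $z_j$ is in the tube and near the origin,
\begin{align}
\dot V_j={}&\nabla V\cdot F+\nabla V\cdot\varrho\notag\\
&+A\,\mathrm{Re}\big[e^{i\omega_js}(\nabla U_j\cdot F+i\omega_jU_j+\nabla V\cdot Bv_0)\big]\notag\\
&+A\,\mathrm{Re}\big[e^{i\omega_js}\nabla U_j\cdot(Bw_j+\varrho)\big]\notag\\
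\le{}&C(A\|z_j\|^r+A^2).\label{vdot}
\end{align}

Let $A$ be small and $t_1=(2\ell)^{-1}\log(1/A)$. For $s\le t_1$, Gronwall's inequality gives $\|z_j-z_*\|\le CAe^{\ell s}\le CA^{1/2}$. For $s\ge t_1$, we have $\|z_*\|\le CA^\theta$. Hence $\|z_j(t_1)\|\le CA^\theta<A^q$, and $V_j\le CA^\theta$ at time $t_1$.

Now let $t_1\le s\le A^{\theta-2}$. As long as $\|z_j\|\le A^q$, (\ref{vdot}) gives $\dot V_j\le CA^2$. Therefore
\[
c\|z_j(s)\|^\nu\le V(z_j(s))\le C(A^\theta+A+A^2s)\le CA^\theta .
\]
This means that $\|z_j(s)\|\le CA^{2q}<A^q$, so the bound persists up to time $A^{\theta-2}$. On the whole interval $[0,A^{\theta-2}]$ we obtain
\[
\|z_j-z_*\|^r\le(2A^q)^r\le2^rA^2\le c_*A .
\]
Take $A=c_0(1+t)^{-1/(2-\theta)}$ with $c_0$ small. Then $t\le A^{\theta-2}$, and Lemma~\ref{l2} proves the claim.

2) Remark~\ref{usual} applies with $\chi=(\varepsilon,\phi)$ and $\hat\theta=(\hat S,\Pi)$. Put $R=S+aI$. Its inverse is uniformly bounded, since $|\det R|\ge a^d$. Filtering (\ref{reg}) gives $\varepsilon=R\phi+te^{-at}w(0)$. Consequently,
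\[
\Pi^{-1}=I+\int_0^t\phi\phi^T,\quad
\frac{d}{dt}\big[(S-\hat S)\Pi^{-1}\big]=-te^{-at}w(0)\phi^T .
\]
Thus $(S-\hat S)\Pi^{-1}$ is uniformly bounded, and (\ref{reg}) gives
\[
\|w-\hat w\|\le C\|\Pi\varepsilon\|+e^{-at}.
\]
As $\|\Pi\|\le1$ and $\|\varepsilon\|\le1$, only $t\ge2$ needs attention. Fix such a $t$ and set $\psi(s)=\Pi(t)R^{-2}w(s)$. We have
\[
\int_0^t\|\Pi(t)\phi(s)\|^2ds=\mathrm{tr}\big(\Pi(t)-\Pi(t)^2\big)\le d
\]
and $\phi(s)-R^{-2}w(s)=O((1+s)e^{-as})$. Hence $\int_0^t\|\psi\|^2\le C$.

A classical Nikolskii-type estimate for exponential sums turns this into a pointwise bound, and we include its proof. The eigenvalues of $e^{hS}$ have modulus one, so the Cayley--Hamilton theorem gives
\[
\|\psi(s)\|\le\sum_{l=1}^d\binom dl\|\psi(s-lh)\| .
\]
Squaring and averaging over $0<h<s/d$ yields $\|\psi(s)\|^2\le(C/s)\int_0^s\|\psi\|^2$. So $\|\psi\|\le Ct^{-1/2}$ on $[t-1,t]$. Lemma~\ref{l1}, applied to $\psi(t-1+\cdot)$, gives the same bound for $\dot\psi(t)$. The claim follows because $\Pi(t)\varepsilon(t)=\dot\psi(t)+a\psi(t)+O(e^{-at})$.
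\end{IEEEproof}

\begin{remark}
Data selection is suggested in \cite{li} as a way to accelerate the replay observer. By Theorem~\ref{th2}, no selection rule, constant gain or fixed stack length raises its worst-case exponent above that of least squares without replay.
\end{remark}

\section{A rate-optimal observer with an amplified history stack}
Theorem~\ref{th1} suggests making the rest run unstable on purpose. The observer below records a stack during $[0,1]$ and then amplifies its weak directions until they saturate. The closest earlier idea is the energy pumping applied in \cite{bob} to a scalar, interval exciting regressor. The matrix equation used for the amplification is a case of Oja's flow \cite{oja}.

Let $\gamma(t)\in[0,1]$ be smooth, zero for $t\le1$ and one for $t\ge2$. Put $\tau(t)=\mu\int_0^t\gamma$, so that $\tau(t)\ge\mu(t-2)$. The states are $\varepsilon$ from (\ref{filter}) and $Q,P,X\in\R^{d\times2d}$, all started at zero:
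\begin{equation}\label{amp}
\begin{aligned}
\dot Q&=\varepsilon(a\varphi-\dot\varphi)+\mu\gamma\,Q(I-Q^TQ),\\
\dot P&=\varepsilon(\ddot\varphi-a\dot\varphi)+\mu\gamma\,P(I-Q^TQ),\\
\dot X&=\varepsilon(\ddot\varphi-a\dot\varphi)+\mu\gamma\,X(I-2Q^TQ),\\
\hat S&=(1-e^{-2\tau})PQ^T .
\end{aligned}
\end{equation}
There is no term $\varrho$. Write $Y=Q(1)$ and $Z=P(1)=X(1)$. Since $w=\dot\varepsilon+a\varepsilon$, integration by parts gives
\begin{equation}\label{stack}
Y=\M w,\qquad Z=\M\dot w=SY .
\end{equation}

\begin{lem}\label{l3}
For arbitrary $Y$ and $Z$, put $G=(I+(e^{2\tau}-1)Y^TY)^{-1}$. For $t\ge1$, the solution of (\ref{amp}) is
\[
Q=e^\tau YG^{1/2},\qquad P=e^\tau ZG^{1/2},\qquad X=e^\tau ZG .
\]
Moreover, $\|Q\|\le\max\{1,\|Y\|\}$, $\|X\|\le\|P\|$, and
\begin{equation}\label{resid}
Z-\hat SY=e^{-\tau}X .
\end{equation}
\end{lem}

\begin{IEEEproof}
The formulas hold at $t=1$, after which $\varphi$ vanishes. For the stated $Q$, the matrix $Q^TQ=e^{2\tau}Y^TYG$ commutes with $G$, and $dG/d\tau=-2GQ^TQ$. Differentiation now verifies the three equations.

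Put $m=e^{2\tau}-1$. A singular value $\sigma$ of $Y$ gives the squared singular value $(\sigma^2+m\sigma^2)/(1+m\sigma^2)\le\max\{1,\sigma^2\}$ of $Q$. Next, $X=PG^{1/2}$ and $\|G\|\le1$. Finally, $\hat S=mZGY^T$, so $Z-\hat SY=Z(I-mGY^TY)=ZG$.
\end{IEEEproof}

By (\ref{stack}), $P=SQ$ for $t\ge1$. All states are therefore bounded uniformly over $\W$. Let $\bar X$ be such a bound for $\|X\|$. For $r=\infty$ the estimate is
\begin{equation}\label{outinf}
\hat w=(\hat S+aI)\varepsilon ,
\end{equation}
and $X$ need not be implemented.

For finite $r$, we use $X$ to predict the error of (\ref{outinf}). Define
\[
\mathcal I_t\psi=\int_0^te^{-a(t-s)}\psi(s)\,ds .
\]
Let $\mathcal K$ be the set of real scalar solutions of $p(d/ds)\psi=0$, $p\in\mathcal P_d$, with $\|\M\psi\|\le\bar X$. By the proof of Lemma~\ref{l1}, it is parameterized by a compact set of polynomials and initial values. Lemma~\ref{l1} applies to the difference of two of its members. Since $a\ge1$, this gives
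\begin{equation}\label{lip}
|\mathcal I_t\psi_1-\mathcal I_t\psi_2|\le L(t)\|\M\psi_1-\M\psi_2\| .
\end{equation}
We extend this relation by McShane's formula \cite{mcshane}, as is done for nonlinear internal models in \cite{mpi}:
\[
\Psi_t(\xi)=\min_{\psi\in\mathcal K}\big\{\mathcal I_t\psi+L(t)\|\xi-\M\psi\|\big\},\quad\xi\in\R^{1\times2d}.
\]
This function is continuous in $(t,\xi)$ and $L(t)$-Lipschitz in $\xi$. By (\ref{lip}), $\Psi_t(\M\psi)=\mathcal I_t\psi$ on $\mathcal K$. Let $\bar\Psi_t$ be its convolution with a fixed smooth probability density on the unit ball, rescaled to the radius
\[
h(t)=\big(L(t)e^{-\tau(t)}\big)^{1/(r-1)} .
\]
With $\bar\Psi_t$ applied to each row of $X$, the estimate is
\begin{equation}\label{outr}
\hat w=(\hat S+aI)\varepsilon+e^{-\tau}\bar\Psi_t(X).
\end{equation}

\begin{theorem}\label{th3}
Under Assumptions~\ref{a1}--\ref{a2}, let $\mu>0$, $1<r\le\infty$ and $a\ge\max\{1,r'\mu\}$. Use (\ref{filter}) and (\ref{amp}), with the output (\ref{outinf}) if $r=\infty$ and (\ref{outr}) otherwise. This observer is of class $C^r$, has growth rate $\mu$, and has uniformly bounded states. For all $w\in\W$ and $t\ge0$,
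\begin{equation}\label{up}
\|w(t)-\hat w(t)\|\le C\big[(1+t)^{2d-1}e^{-\mu t}\big]^{r'} .
\end{equation}
Hence $-t^{-1}\log E(t)\to r'\mu$, and the exponent in Theorem~\ref{th1} is optimal for every $r$, $\mu$ and $d\ge2$.
\end{theorem}

\begin{IEEEproof}
Boundedness was shown above. The rest run is zero. For $t\ge1$, its Jacobian is block diagonal with blocks $-aI$ and $\mu\gamma I$. On $[0,1]$ the Jacobian is bounded. This gives (\ref{growth}).

The dynamics and the output (\ref{outinf}) are polynomial in the state with bounded coefficients, and so are of class $C^\infty$. For the extra term in (\ref{outr}), the Lipschitz bound on $\Psi_t$ gives
\[
\|\partial^j(e^{-\tau}\bar\Psi_t)\|\le Ce^{-\tau}Lh^{1-j}=Ch^{r-j},\quad1\le j\le k+1 .
\]
The function $h$ is bounded, so the derivatives of orders $1,\dots,k$ are bounded. The increment of the $k$th derivative between $\xi_1$ and $\xi_2$ is at most
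\[
C\min\{h^\alpha,\ h^{\alpha-1}\|\xi_1-\xi_2\|\}\le C\|\xi_1-\xi_2\|^\alpha .
\]
The observer is thus of class $C^r$.

On $[0,1]$, (\ref{up}) follows from boundedness. Fix $t\ge1$ and set
\[
\psi(s)=e^{\tau(t)}\big(S-\hat S(t)\big)w(s).
\]
By (\ref{stack}) and (\ref{resid}), $\M\psi=X(t)$. Every component of $\psi$ therefore lies in $\mathcal K$. Since $\varepsilon(t)=\mathcal I_tw$, (\ref{reg}) gives
\begin{equation}\label{iden}
w-(\hat S+aI)\varepsilon=e^{-\tau}\mathcal I_t\psi+e^{-at}w(0).
\end{equation}
Lemma~\ref{l1} gives $\|\mathcal I_t\psi\|\le L(t)\bar X$, which proves (\ref{up}) for $r=\infty$. For finite $r$, we have $\mathcal I_t\psi=\Psi_t(X)$ and $|\bar\Psi_t-\Psi_t|\le Lh$. By (\ref{iden}), the error of (\ref{outr}) is at most
\[
\sqrt d\,e^{-\tau}Lh+e^{-at}=\sqrt d\,(Le^{-\tau})^{r'}+e^{-at},
\]
which proves (\ref{up}). The limit follows from Theorem~\ref{th1}.
\end{IEEEproof}

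\begin{remark}
For $r=\infty$, introduce the clock $\dot\vartheta=-2\mu\vartheta$, $\vartheta(0)=1$. The coefficients $\varphi$, $\gamma$ and $e^{-2\tau}$ are smooth functions of $\vartheta$, and are affine near $\vartheta=0$. The observer then becomes time-invariant and meets all of Assumption~\ref{a4} except the existence of $V$. Dropping that one requirement changes the optimal decay from $t^{-1/2}$ to any desired exponential rate.
\end{remark}

The instability also amplifies errors in the recorded stack. A smooth stopping rule limits their effect without knowledge of the noise level. Let $\gamma_0(P)\in[0,1]$ be smooth, equal to one for $\|P\|_F\le\bar P$ and to zero for $\|P\|_F\ge\bar P+1$.

\begin{theorem}\label{th4}
In Theorem~\ref{th3} with $r=\infty$, replace $\gamma$ by $\gamma\gamma_0(P)$ in (\ref{amp}) and in $\tau$. Suppose that (\ref{amp}) and (\ref{outinf}) receive $\varepsilon+n$ in place of $\varepsilon$, where $n$ is measurable and $\bar n=\|n\|_\infty\le1$. For a sufficiently large $\bar P$, independent of $w$ and $n$, the matrices $Q,P,X$ are uniformly bounded and
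\[
\|w(t)-\hat w(t)\|\le C(1+t)^{2d-1}\big(e^{-\mu t}+\bar n\big).
\]
If $w\ne0$, the factor $(1+t)^{2d-1}$ may be replaced by $1/\sigma$, where $\sigma$ is the least nonzero singular value of $\M w$.
\end{theorem}

\begin{IEEEproof}
Now $Y=\M w+O(\bar n)$ and $Z=S\M w+O(\bar n)$. Lemma~\ref{l3} still holds, because the cutoff only changes the function $\tau$. In particular, $Q$ is bounded independently of $\bar P$. Choose $\bar P$ above the uniform bounds of $\|Z\|_F$ and $\|SQ\|_F+1$. For $t\ge1$ the cutoff keeps $\|P\|_F\le\bar P+1$, so $X$ and $\hat S$ are bounded. Also,
\[
\|P-SQ\|_F=e^\tau\|(Z-SY)G^{1/2}\|_F\le C_3\bar ne^\tau .
\]
If $C_3\bar ne^{\tau(t)}\le1$, the cutoff has been inactive on $[1,t]$, and $\tau(t)\ge\mu(t-2)$. Otherwise $e^{-\tau(t)}<C_3\bar n$. In both cases, (\ref{resid}) gives
\[
\|(S-\hat S(t))\M w\|\le C(e^{-\mu t}+\bar n).
\]
By (\ref{reg}), $\|w-\hat w\|\le\|(S-\hat S)\varepsilon\|+e^{-at}+C\bar n$. The first bound follows from Lemma~\ref{l1} applied to $(S-\hat S(t))w(\cdot)$.

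For the second bound, apply Lemma~\ref{l1} to the projection of $w$ on the orthogonal complement of the range of $\M w$. This projection vanishes, so $\varepsilon(t)=(\M w)\xi$ for some $\xi$ with $\|\xi\|\le1/\sigma$. Since $\sigma\le C$, the bound follows. On $[0,1]$ both bounds follow from boundedness.
\end{IEEEproof}

\section{Finite-time control with a decaying switching gain}
The controller of \cite{li} uses the disturbance estimate to reduce its switching gain over time. We now determine how fast this can be done. Suppose that $g(x)$ has full row rank everywhere and that the reference $x_d$ is $C^1$. With $e=x-x_d$, the law
\begin{equation}\label{ctrl}
u=g^+(x)\big(\dot x_d-f(x)-D\hat w+v\big)
\end{equation}
gives $\dot e=D(w-\hat w)+v$. The correction $v$ may be discontinuous, and solutions are understood in the sense of Filippov.

\begin{theorem}\label{th5}
Under Assumptions~\ref{a1}--\ref{a2}, let $g$ have full row rank, and fix $T>0$ and $e(0)$.
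\begin{enumerate}
\item Suppose that, for every $w\in\W$, the law (\ref{ctrl}) satisfies $\|v(t)\|\le k_s(t)$ and achieves $e=0$ on $[T,\infty)$, where $k_s$ does not depend on $w$. Then
\[
\int_t^{t+1}k_s\ge E(t)/\|D^+\|,\qquad t\ge T .
\]
\item Suppose that $\|w-\hat w\|\le\bar E(t)$ on $\W$, with $\bar E$ continuous. Let $k_1\ge0$ be continuous and zero after $T$, with $\int_0^Tk_1\ge\|e(0)\|$. Then $v=-k_s(t)e/\|e\|$, with $k_s=\|D\|\bar E+k_1$, achieves $e=0$ on $[T,\infty)$ for every $w\in\W$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In 1), we have $w-\hat w=-D^+v$ almost everywhere after $T$. Integrating and taking the supremum over $\W$ proves the claim. In 2), $\frac{d}{dt}\|e\|\le\|D\|\bar E-k_s=-k_1$ almost everywhere on the set where $e\ne0$. So $\|e\|$ is nonincreasing and reaches zero by time $T$.
\end{IEEEproof}

Together with Theorems~\ref{th1}--\ref{th3}, this shows that the optimal exponents of the gain are those of the observer. Under Assumptions~\ref{a3}--\ref{a4}, every valid gain schedule has $\int_0^\infty k_s=\infty$. With the amplified stack, finite-time tracking is achieved with an integrable gain, without the rank condition or the constant gain term of \cite[Eq.~(48)]{li}.

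\begin{remark}
The lower bounds also cover smooth dynamic controllers that contain no explicit observer, whether or not the plant is fully actuated. Let $z$ be the closed-loop state and put $H=D^+(\dot x_d-f-gu)$. The loop has the form (\ref{obs}), and $D^+\dot e=w-H$. The worst tracking error on $[t,t+1]$ is thus at least $E(t)/(2\|D^+\|)$. Theorems~\ref{th1} and \ref{th2} bound it from below whenever the closed loop meets their hypotheses.
\end{remark}

\section{Example}
The effect of amplification can be computed by hand for the disturbance of \cite[Example~1]{li}. There $D=I$ and
\[
S=\begin{bmatrix}0&2\\-2&0\end{bmatrix}.
\]
Let $\Omega=2$ and $\|w(0)\|=A\le1$.

Consider first the gradient observer of \cite{li}, with its published gains $a=2$ and $\Gamma=50$ and zero initial states. It satisfies
\[
\dot{\hat S}=50\,\tilde e\,\varepsilon^T,\qquad
\dot{\tilde e}=-2\tilde e+(S-\hat S)\varepsilon+e^{-2t}w(0).
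\]
While $\|\hat S\|\le1$, we have $\|\varepsilon\|\le A/2$ and $\|\tilde e\|\le5A/4$, so $\|\dot{\hat S}\|\le32A^2$. The relative error in $S$ thus stays at least $50\%$ until $t=1/(32A^2)$. A replay term bounded by $KA^2$ changes $32$ to $32+K$.

Now consider (\ref{amp}). The first two columns of $Y$ are orthogonal and have norms at least $A\cos1>A/2$. Lemma~\ref{l3} gives
\[
S-\hat S=S\big(I+(e^{2\tau}-1)YY^T\big)^{-1}.
\]
The relative error is therefore at most $1\%$ once $t\ge2+\mu^{-1}\log(20/A)$.

For $A=10^{-3}$ and $\mu=2$, the amplified stack reaches $1\%$ by $t=7$. The gradient observer still has an error of at least $50\%$ at $t=31\,000$.

\section{Conclusion}
The optimal worst-case convergence exponents were found for two classes of smooth, finite-dimensional, derivative-free disturbance observers with a prescribed initial state. For $C^r$ observers with growth rate $\mu$, the optimal exponential rate is $\mu r/(r-1)$, and an amplified history stack attains it with bounded states. For smooth time-invariant observers that are Lyapunov stable at rest in the sense of Assumption~\ref{a4}, the optimal decay is polynomial with exponent $1/2$, with or without quadratic replay. The polynomial factor between (\ref{low1}) and (\ref{up}) remains open. So do the optimal exponent for time-varying Lyapunov stable observers and the rates attainable from arbitrary initial states.

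\end{document}
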